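# Limits of Codebook-Independent Index Assignment beyond M-PSK via a Converse to the Discrete Rearrangement Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao and Mow proved that the zigzag mapping onto $M$-PSK minimizes the channel mean-squared distortion for every equiprobable scalar codebook at every signal-to-noise ratio (SNR). This paper asks which other constellations on the AWGN channel have, at each SNR, one assignment that is optimal for all such codebooks. Under maximum-likelihood decoding, we prove that $M$-PSK is the only planar example with $M\ge5$. Under soft minimum mean-square-error (MMSE) decoding, the examples with isotropic covariance are exactly hierarchical PAM, PSK, simplex and biorthogonal signal sets. Under hard-decision MMSE decoding, equally spaced PAM is an example, and the last three families are the only examples of dimension at least two with an irreducible symmetry group. For a planar non-PSK constellation with at least three axes of symmetry, such as 16-QAM, either MMSE decoder admits such an assignment at most at isolated SNRs.

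## I. Introduction

Index assignment (IA) reduces the effect of channel errors on a quantized source by choosing which channel symbol carries which level. Exact solutions are rare. The natural binary code is optimal for equiprobable uniform quantizers on the binary symmetric channel [2]. The role of linear codebooks was explained in [3], and general bounds were given in [4].

For $M$-PSK, Yao and Mow [1] obtained a much stronger statement. The zigzag mapping is optimal for every codebook of $M$ equiprobable levels and every SNR, under both maximum-likelihood (ML) and hard-decision MMSE decoding. The designer therefore needs to know only the order of the levels. We call an assignment with this property *universal*. It is natural to seek universal assignments for PAM, QAM, APSK and multidimensional signal sets.

The proof in [1] rests on a rearrangement inequality for the discrete circle due to Pruss [5]. Pruss also treated regular trees and the octahedron, and found that the inequality fails on $\mathbb Z_2^3$ and $\mathbb Z_3^2$ [5], [6]. Hajaiej, Han and Hua [7] proved that it fails on $\mathbb Z^2$. Steinerberger [8] quantified that failure and asked which graphs admit such an inequality. These negative results concern individual graphs. We give an obstruction for arbitrary finite weighted graphs. Combined with an analysis of the channel at low and high SNR, it leads to the following results for the AWGN channel.

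- Under ML decoding, a planar constellation with $M\ge5$ has a universal IA at every SNR if and only if it is $M$-PSK. No symmetry is assumed.
- In dimension at least two, only PSK, simplex and biorthogonal sets have this property under MMSE decoding. We assume isotropic covariance for the soft decoder and an irreducible symmetry group for the hard decoder. If the symmetry group is irreducible and generated by reflections, every other constellation fails at all but isolated SNRs.
- On the line, the property holds under soft MMSE decoding exactly for hierarchical PAM. For equally spaced PAM it also holds under hard MMSE decoding.

All the converses allow the assignment to depend on the SNR.

Section II formulates the problem, and Section III gives necessary conditions for universality. Sections IV and V treat ML and MMSE decoding. Section VI contains examples. The rearrangement theorem is proved in the Appendix.

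## II. Problem Formulation

A constellation $\mathcal S=\{s_1,\dots,s_M\}$ consists of distinct points. Without loss of generality they sum to zero and span $\mathbb R^d$. The channel output is
$$Y=\sqrt\gamma\,s_I+Z,$$
where $I$ is uniform, $Z$ is an independent standard Gaussian vector, and $\gamma>0$ is the SNR parameter. Let $J$ be the ML decision and $P(j|i)=\Pr(J=j\mid I=i)$.

Let $f_i$ be the level assigned to $s_i$. The *ML decoder* outputs $f_J$, and the *hard MMSE decoder* outputs $\mathbb E[f_I|J]$. These are the two decoders of [1]. The *soft MMSE decoder* outputs $\mathbb E[f_I|Y]$. In each case the channel mean-squared distortion (MSD) is $\mathcal E(f)/M$, where
$$\mathcal E(f)=\sum_{i<j}w_{ij}(f_i-f_j)^2 \tag{1}$$
and
$$w_{ij}=P(j|i)+P(i|j)\ \ \text{(ML)},\qquad w_{ij}=\int\frac{p_ip_j}{\sum_kp_k}\ \ \text{(MMSE)}. \tag{2}$$
Here $p_i$ is the conditional density of the decoder's observation given $I=i$. For hard decisions the integral is a sum. The MMSE formula is obtained by writing the posterior variance as a sum over pairs.

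An IA is an ordering of the symbols. Let $f^\star$ be the rearrangement of $f$ that is nonincreasing along this ordering. The ordering is **universal** for $w$ if
$$\mathcal E(f^\star)\le\mathcal E(f)\quad\text{for all }f\in\mathbb R^M. \tag{3}$$
By continuity and translation invariance, (3) is equivalent to optimality for all codebooks with distinct nonnegative levels.

Pruss's inequality [5, Theorem 5.1], also stated as [1, Theorem 1], implies the following. If $w_{ij}\ge0$ is a nonincreasing function of cyclic distance on $\mathbb Z_M$, then the zigzag ordering $0,1,-1,2,-2,\dots$ is universal. The hypothesis can be checked by the usual reflection argument.

**Lemma 1.** *Let a reflection $\tau$ preserve $\mathcal S$, and let $s_i,s_j$ lie strictly on the same side of its mirror. Then $w_{ij}>w_{i,\tau j}$ for all three decoders.*

*Proof.* We have $p_i(y)>p_i(\tau y)$ for every observation $y$ strictly on that side. This includes hard decisions, because the decision region of a symbol on that side does not cross the mirror. The ML case follows from $P(i|\tau j)=P(\tau i|j)$. In the MMSE cases, $w_{ij}-w_{i,\tau j}$ is the integral over that side of
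$$\frac{(p_i(y)-p_i(\tau y))(p_j(y)-p_j(\tau y))}{\sum_kp_k(y)}>0.\qquad\blacksquare$$

We say that $\mathcal S$ is of **zigzag type** if it is a regular polygon (PSK), a regular simplex, or a regular cross-polytope (a biorthogonal set). For PSK, Lemma 1 shows that the weights decrease with cyclic distance. For a simplex they are constant. For a biorthogonal set they take two values, the smaller on antipodal pairs, which we place opposite each other in $\mathbb Z_M$. Hence these constellations have a universal IA for all SNRs and all three decoders.

## III. A Converse to the Discrete Rearrangement Inequality

Let $w$ be any real symmetric weights. Let $V$ be the eigenspace of the smallest eigenvalue of $\mathcal E$ on the zero-sum vectors, and let $r=\dim V$. Write an orthonormal basis of $V$ as the columns of a matrix, and denote its rows by $x_1,\dots,x_M\in\mathbb R^r$.

**Theorem 1.** *Suppose that $w$ has a universal ordering and $r\ge2$. Then the set $X=\{x_1,\dots,x_M\}$ is one of the following:*

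1. *a regular polygon, simplex or cross-polytope centered at the origin;*
2. *a regular polygon with an even number of vertices, or a regular cross-polytope, together with its center, the origin.*

*Moreover, the ordering sorts $\langle u,x_i\rangle$ for some $u$ that takes distinct values on distinct points of $X$.*

For example, the graph $\mathbb Z_2^3$ gives $r=3$, and $X$ is a cube. The graph $\mathbb Z_3^2$ gives nine nonzero points in $\mathbb R^4$. Neither set is on the list, which recovers both counterexamples of Pruss.

*Remark 1.* The proof derives mirror symmetries of $X$ from (3). Finite sets that are symmetric about all their perpendicular bisectors were classified in [9] in dimension three and studied in all dimensions in [10]. Our points need not have equal norms, so the Appendix includes the full geometric argument.

We also need some elementary conditions. Write $[k]=\{1,\dots,k\}$ and $w(A,j)=\sum_{i\in A}w_{ij}$.

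**Lemma 2.** *If the ordering $1,\dots,M$ is universal, then:*

- *(a) the weights $w_{ij}$, $i\ne j$, are invariant under the reversal $i\mapsto M+1-i$;*
- *(b) $[k]$ minimizes $\mathcal E(1_A)$ among sets $A$ of size $k$;*
- *(c) $w([k],j)$ is nonincreasing in $j>k$.*

*Proof.* Since $\mathcal E(-f)=\mathcal E(f)$, the increasing rearrangement is also optimal. Thus $\mathcal E$ agrees with its reversal on an open cone, which gives (a). Part (b) is (3) for indicators. For (c), let $g$ vanish on $[k]$ and be positive and strictly decreasing elsewhere. Then
$$\mathcal E(1_{[k]}+\epsilon g)=\mathcal E(1_{[k]})-2\epsilon\sum_{j>k}w([k],j)g_j+O(\epsilon^2).$$
If (c) failed, exchanging two values of $g$ would contradict (3) for small $\epsilon>0$. $\blacksquare$

Universality is preserved by scaling the weights by a positive number, adding a constant to them, and taking limits. There are finitely many orderings. Hence any sequence of SNRs with universal orderings has a subsequence with a common one.

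A *$t$-cluster* is a connected component of the graph that joins symbols at distance at most $t$. Let $Q$ be the Gaussian tail function.

**Lemma 3.** *For each decoder there is a function $\eta_\gamma(\delta)$, between $Q(\sqrt\gamma\delta/2)$ and twice that value, with the following property. If $\delta=\operatorname{dist}(A,A^c)$ and $j\notin A$, then*
$$\lim_{\gamma\to\infty}\frac{w(A,j)}{\eta_\gamma(\delta)}=\#\{i\in A:|s_i-s_j|=\delta\}. \tag{4}$$
*Consequently, if the ordering $1,\dots,M$ is universal along a sequence $\gamma\to\infty$, then:*

- *(a) for every $t$, the $t$-clusters have equal sizes and are intervals of the ordering;*
- *(b) the symbols outside $[k]$ that are nearest to $[k]$ come immediately after $k$.*

*Proof.* For hard decisions take $\eta_\gamma(\delta)=2Q(\sqrt\gamma\delta/2)$, and note that $P(j|i)\le Q(\sqrt\gamma|s_i-s_j|/2)$. For soft decoding take $\eta_\gamma(|s_i-s_j|)=\int p_ip_j/(p_i+p_j)$, which is at least $w_{ij}$. Its integrand lies between $\frac12\min(p_i,p_j)$ and $\min(p_i,p_j)$.

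Suppose that $i\in A$ and $|s_i-s_j|=\delta$. No other symbol lies in the closed ball with diameter $s_is_j$, since it would be closer than $\delta$ to both. In the coordinate $Y/\sqrt\gamma$, the other symbols are therefore negligible near the midpoint. Away from the midpoint, $\int\min(p_i,p_j)$ has a strictly larger exponent. Thus the above upper bounds are asymptotically tight for this pair. For more distant pairs they are $o(\eta_\gamma(\delta))$. This proves (4) for the ML and soft decoders.

For hard MMSE decoding, the denominators in (2) tend to one. The outputs $i$ and $j$ contribute $(1+o(1))(P(i|j)+P(j|i))$. For any other output $k$, one factor of $P(k|i)P(k|j)$ is at most $\eta_\gamma(\delta)$ and the other tends to zero. This completes the proof of (4).

Part (b) follows from (4) and Lemma 2(c). By (4) and Lemma 2(b), $[k]$ maximizes $\operatorname{dist}(A,A^c)$ among sets of size $k$. Hence $[k]$ is a union of $t$-clusters whenever some set of size $k$ is.

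Let the cluster sizes be $m_1\le\dots\le m_n$. At most $n$ nonempty initial segments are unions of clusters. The $n$ prefix sums of the sizes must therefore coincide with the $n$ suffix sums. So $m_1=m_n$, and (a) follows. $\blacksquare$

## IV. Universal Index Assignment under ML Decoding

In this section $d\le2$ and $M\ge5$. Low SNR determines the angles of the convex hull, and high SNR then determines its sides.

**Lemma 4.** *If universal orderings exist along a sequence $\gamma\to0$, then $\mathcal S$ is the vertex set of a convex equiangular $M$-gon.*

*Proof.* As $\gamma\to0$, the decision tends almost surely to $J_0=\arg\max_j\langle Z,s_j\rangle$. The probability $\beta_j=\Pr(J_0=j)$ is the exterior angle of the hull at $s_j$ divided by $2\pi$. It is zero if $s_j$ is not a vertex.

Some ordering, say $1,\dots,M$, is universal for the limiting weights $\beta_i+\beta_j$. Lemma 2(a) gives $\beta_i=\beta_{M+1-i}$. Lemma 2(c) gives $\beta_2\ge\dots\ge\beta_M$. Also,
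$$\mathcal E(1_A)=|A|+(M-2|A|)\sum_{i\in A}\beta_i. \tag{5}$$
Since $M>4$, comparing $\{1,2\}$ with $\{1,M\}$ gives $\beta_2\le\beta_M$. Hence all $\beta_j$ are equal. $\blacksquare$

Write the vertices in cyclic order as complex numbers $z_j$, $j\in\mathbb Z_M$. After a rotation,
$$z_{j+1}-z_j=\ell_j\zeta^j,\qquad \ell_j>0,\quad \zeta=e^{2\pi\sqrt{-1}/M}.$$
Call $(t,m)$ a *stage* if $n=M/m$ is an integer at least two and, after a cyclic relabeling, the following hold.

- The $t$-clusters are the $n$ arcs $\{z_{am+1},\dots,z_{am+m}\}$.
- The sequence $\tilde\ell_j=\ell_j\,1\{m\nmid j\}$ is even and $m$-periodic.

The pair $(0,1)$ is a stage. We call the sides with index divisible by $m$ *bridges*. Periodicity and the closure of the polygon give
$$\sum_j\tilde\ell_j\zeta^j=0,\qquad\sum_a\ell_{am}\zeta^{am}=0. \tag{6}$$

**Lemma 5.** *At any stage, let $\ell$ be the shortest bridge length. Vertices in different arcs are at distance at least $\ell$. Equality is possible only for the two ends of a bridge.*

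*Proof.* Take $z_i,z_j$ in different arcs, with $0<j-i\le M/2$. Write $z_j-z_i=u+v$, where $v$ sums the $k\ge1$ bridges among sides $i,\dots,j-1$, and $u$ sums the remaining sides.

Put $C(N)=\sum_{h=1}^N\tilde\ell_h\cos(2\pi h/M)$ for $0\le N<M/2$. This sequence starts at zero, is first nondecreasing and then nonincreasing. By evenness and (6), its last value is $\tilde\ell_{M/2}/2$ for even $M$ and zero for odd $M$. Hence $C\ge0$. For each bridge index $c$ in the chain,
$$\langle u,\zeta^c\rangle=C(j-1-c)+C(c-i)\ge0.$$
Therefore $|z_j-z_i|^2\ge|u|^2+|v|^2$.

The directions in the chain span an angle less than $\pi$, so $k\le n-1$. Projecting the bridges onto the bisector of their directions gives
$$|v|\ge\ell\,\frac{\sin(k\pi/n)}{\sin(\pi/n)}\ge\ell.$$
Equality in the lemma requires $u=0$, so the chain consists only of bridges. If $m\ge2$, this forces $k=1$. If $m=1$, then $k\le n/2$, and the last inequality is strict unless $k=1$. $\blacksquare$

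**Theorem 2.** *Under ML decoding on the AWGN channel, a constellation of $M\ge5$ points in the plane has a universal IA at every SNR if and only if it is $M$-PSK.*

*Proof.* Sufficiency is the result of [1]. For necessity, Lemma 4 shows that the polygon is equiangular. Fix an ordering that is universal along a sequence $\gamma\to\infty$, and choose a stage $(t,m)$ with $m$ maximal. Note that $\ell>t$.

Let $b<n$ bridges be longer than $\ell$. By (6), $\sum_a(\ell_{am}-\ell)\zeta^{am}=0$, so $b\ne1$. Suppose that $b\ge2$. By Lemma 5, the $\ell$-clusters are the $b$ arcs between the longer bridges. By Lemma 3(a), they have a common size $m'$, which is a proper multiple of $m$. All bridges inside them have length $\ell$. Hence $(\ell,m')$ is a stage, contradicting maximality.

Thus all bridges have length $\ell$. If $m=1$, the polygon is regular.

Suppose that $m\ge2$. Then the minimum distance $d_0$ of $\mathcal S$ is at most $t$. By Lemma 3(a), the first $m$ symbols of the ordering form an arc $A$. By Lemma 5, the outside symbols nearest to $A$ are its two neighbors along the polygon. By Lemma 3(b), they occupy positions $m+1$ and $m+2$.

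The $d_0$-clusters have equal sizes, so every symbol has another at distance $d_0$. For the symbol in position $m+1$, that other symbol lies outside $A$. Lemma 3(b) with $k=m+1$ now shows that the symbols in positions $m+1$ and $m+2$ are at distance $d_0$. By Lemma 5 at the stage $(0,1)$, they are adjacent on the polygon. Hence $M=m+2\le M/2+2$, contradicting $M\ge5$. $\blacksquare$

## V. Universal Index Assignment under MMSE Decoding

Call $\mathcal S$ *isotropic* if $\sum_is_is_i^T$ is a multiple of the identity. Let $\Gamma$ be the group of all orthogonal maps preserving $\mathcal S$. Call $\mathcal S$ *irreducible* if $\Gamma$ has no nonzero proper invariant subspace. In the plane, this means invariance under a rotation of order at least three. Irreducibility implies isotropy, and both are automatic when $d=1$.

### A. Dimension at Least Two

Let $W(\gamma)$ be the MMSE matrix in (2), including its diagonal. Its rows sum to one, and $\mathcal E(f)=|f|^2-f^TWf$. Let $G=(\langle s_i,s_j\rangle)$ be the Gram matrix.

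**Lemma 6.** *The matrix $W(\gamma)$ is real analytic on $(0,\infty)$. For soft decoding, and for hard decoding with $\mathcal S$ irreducible, there is $\kappa>0$ such that*
$$W(\gamma)=\tfrac1M\mathbf 1\mathbf 1^T+\kappa\gamma G+o(\gamma)\quad\text{as }\gamma\to0. \tag{7}$$

*Proof.* Each $P(j|i)$ is a positive Gaussian integral over a fixed Voronoi cell, so it is analytic. For soft decoding, put $a_k=\exp(\langle v,s_k\rangle-\gamma|s_k|^2/2)$. Then
$$w_{ij}=(2\pi\gamma)^{-d/2}\int e^{-|v|^2/(2\gamma)}\frac{a_ia_j}{\sum_ka_k}\,dv.$$
If $\operatorname{Re}\gamma>0$ and $|\operatorname{Im}\gamma|\max_k|s_k|^2<2$, then $|\sum a_k|\ge\cos(1)\sum|a_k|$. The integral is therefore holomorphic in this region.

Let $f$ have zero sum, and put $\mu=\sum f_is_i$. The function $\theta\mapsto\sum f_ie^{\theta_i}/\sum e^{\theta_i}$ has bounded second derivatives, so
$$\mathbb E[f_I|Y]=\frac{\sqrt\gamma}{M}\langle\mu,Y\rangle+O\big(\gamma(1+|Y|^2)\big).$$
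Now $f^TWf$ is $M$ times the second moment of the decoder output. It therefore equals $\gamma\mu^TF\mu/M+o(\gamma)$, where $F$ is the identity for soft decoding.

For hard decoding, condition the expansion on $J$. This gives $F=\operatorname{Cov}(\mathbb E[Z|J_0])$, with $J_0=\arg\max_j\langle Z,s_j\rangle$. Decisions whose probability tends to zero contribute nothing in the limit, by the Cauchy–Schwarz inequality. The matrix $F$ is nonzero, since each event $\{J_0=j\}$ lies in a half-space. It commutes with $\Gamma$, so irreducibility makes it a positive multiple of the identity. Since $W\mathbf1=\mathbf1$ and $G\mathbf1=0$, (7) follows. $\blacksquare$

**Lemma 7.** *Let $\mathcal S$ be as in case 2 of Theorem 1. Order it by a linear functional with distinct values. The SNRs at which this ordering is universal have no accumulation point in $(0,\infty)$.*

*Proof.* The ordering lists a set $A$, then three symbols $y,0,-y$, and then $-A$. For a polygon, $A$ consists of the vertices strictly between $y$ and $-y$ on one side. For a cross-polytope, $A$ is orthogonal to $y$. In both cases the reflection exchanging $\pm y$ preserves $A$, so $w(A,y)=w(A,-y)$. Lemma 2(c) then requires
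$$w(A,y)=w(A,0).$$
By (4), the ratio of the two sides tends to $0$ for a cross-polytope, to $1/2$ for the hexagon, and to $\infty$ for larger polygons. Their difference is thus a nonzero analytic function. $\blacksquare$

**Theorem 3.** *Let $d\ge2$. Assume soft MMSE decoding with $\mathcal S$ isotropic, or hard MMSE decoding with $\mathcal S$ irreducible. A universal IA exists at every SNR if and only if $\mathcal S$ is of zigzag type.*

*Proof.* Sufficiency was shown in Section II. By (7) and the finiteness of the set of orderings, there is $\gamma_0>0$ such that any ordering universal at some $\gamma<\gamma_0$ is universal for the weights $G_{ij}$. For these weights, $\mathcal E(f)=-|\sum f_is_i|^2$. By isotropy, $V$ is the range of $G$, and we may take $x_i$ to be a fixed multiple of $s_i$.

Theorem 1 now applies to $\mathcal S$ itself. In its case 2, Lemma 7 leaves only countably many $\gamma<\gamma_0$ with a universal ordering. Hence case 1 holds. $\blacksquare$

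For constellations with enough mirror symmetry, the failure extends over the whole SNR range.

**Theorem 4.** *Let $d\ge2$, and let $\Gamma$ be irreducible and generated by reflections. In the plane, this means that $\mathcal S$ has at least three axes of symmetry. Suppose that $\mathcal S$ is not of zigzag type. Under either MMSE decoder, each compact subinterval of $(0,\infty)$ contains only finitely many SNRs with a universal IA.*

*Proof.* Otherwise one ordering is universal on a set $\Omega$ with an accumulation point in $(0,\infty)$. By Lemma 2(a) and analyticity, its reversal $\rho$ preserves $W(\gamma)$ for every $\gamma$. By (7), it preserves $G$, so it is induced by an element of $\Gamma$.

Fix $\gamma\in\Omega$. The space $V$ is the top eigenspace of $W$ on zero-sum vectors, and it is $\Gamma$-invariant. By (3), it contains a nonzero monotone vector $f$. Since $f\circ\rho\ne f$, some reflection $\tau\in\Gamma$ gives a nonzero vector $g=f-f\circ\tau\in V$.

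On vectors that are odd under $\tau$, $W$ acts as the symmetric matrix $(w_{ij}-w_{i,\tau j})$, indexed by the symbols strictly on one side of the mirror. Its entries are positive by Lemma 1. Odd vectors have zero sum, so $g$ is a top eigenvector of this matrix. By Perron's theorem, $g$ has constant sign on that side. Hence $\sum g_is_i\ne0$.

The image of $V$ under $h\mapsto\sum h_is_i$ is thus a nonzero invariant subspace of $\mathbb R^d$. Therefore $\dim V\ge d\ge2$.

By Theorem 1, $V$ is determined by the type of the figure $X$ and the point of it assigned to each index. There are finitely many possibilities. So one space $V_0$ occurs on a subset of $\Omega$ that has an accumulation point in $(0,\infty)$. By analyticity, $W(\gamma)$ acts on $V_0$ as a scalar for every $\gamma$. By (7), so does $G$, and this scalar is nonzero because $Gg\ne0$.

Thus $V_0$ lies in the range of $G$, and equals it by dimension. We may again take $x_i$ to be a fixed multiple of $s_i$. Theorem 1 and Lemma 7 show that $\mathcal S$ is of zigzag type, a contradiction. $\blacksquare$

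### B. Dimension One

Let $s_1<\dots<s_M$, with gaps $\delta_k=s_{k+1}-s_k$. We call $\mathcal S$ a *hierarchical PAM* if, for every $t$, all $t$-clusters have the same size. Examples are equally spaced PAM and $\{\pm2,\pm4\}$. Such a constellation satisfies
$$\operatorname{dist}(A,A^c)\le\delta_k\quad\text{whenever }|A|=k. \tag{8}$$
Otherwise $A$ would be a union of $\delta_k$-clusters. Their common size would divide $k$, which would put $s_k$ and $s_{k+1}$ in different $\delta_k$-clusters.

Let $U_A$ be the posterior probability of $I\in A$, given the decoder's observation.

**Lemma 8.** *Assume hierarchical PAM with soft decoding, or equally spaced PAM with hard decoding. If $|A|=k$, $0<k<M$ and $0\le t\le1$, then*
$$\mathbb E(U_A-t)_+\le\mathbb E(U_{[k]}-t)_+. \tag{9}$$

*Proof. Soft decoding.* Let $\phi_i=\Pr(U_A>t\mid I=i)$, and let $\phi^\star$ be its decreasing rearrangement. Then
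$$M\,\mathbb E(U_A-t)_+=\sum_i(1_A(i)-t)\phi_i\le\sum_i(1_{[k]}(i)-t)\phi_i^\star. \tag{10}$$
Put $R_\delta(a)=Q(Q^{-1}(a)-\sqrt\gamma\delta)$. The Neyman–Pearson lemma gives $\phi_i\le R_{|s_i-s_j|}(\phi_j)$, a bound also used in randomized smoothing [11]. Applying (8) to the indices of the $l$ largest values of $\phi$ yields
$$\phi_l^\star\le R_{\delta_l}(\phi_{l+1}^\star).$$

Choose $c\in[-\infty,\infty]$ so that $\psi_i=\Pr(Y\le c\mid I=i)$ satisfies $\psi_k=\phi_k^\star$. We have $\psi_l=R_{\delta_l}(\psi_{l+1})$, and each $R_\delta$ is strictly increasing. Induction in both directions from $k$ gives $\psi_i\ge\phi_i^\star$ for $i\le k$ and $\psi_i\le\phi_i^\star$ for $i>k$. Hence (10) is at most
$$\sum_i(1_{[k]}(i)-t)\psi_i\le M\,\mathbb E(U_{[k]}-t)_+.$$

*Hard decoding.* Extend the PAM to an infinite grid, and let $N\in\mathbb Z$ be the index of the grid point nearest to $Y/\sqrt\gamma$. Then $J$ is $N$ clipped to $[1,M]$. The probabilities $b_n=\Pr(N-I=n)$ are positive, symmetric and log-concave.

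Randomized threshold tests are therefore most powerful between adjacent inputs. Their power function is strictly increasing and is the same for every adjacent pair, in both directions. Using it in place of $R_\delta$, the preceding argument proves (9) for the observation $N$.

The numbers $t_n=\Pr(I\le k\mid N=n)$ are nonincreasing. If $t_M\le t\le t_1$, clipping preserves the right side of (9) and cannot increase the left side. The case $t<t_M$ reduces to $t>t_1$ by complementing $A$, replacing $t$ by $1-t$, and reflecting the line. So assume
$$t>t_1=\frac{b_0+\dots+b_{k-1}}{b_0+\dots+b_{M-1}}.$$

For an interior decision, the sorted likelihoods are $b_{n_0},\dots,b_{n_{M-1}}$, with $n_0=0$ and $n_{l+1}-n_l\in\{0,1\}$. Log-concavity makes $b_{n_l}/b_l$ nondecreasing. Hence $U_A\le t_1$ for these decisions.

Next, write $b_n=\sum_{a=n+1}^M\lambda_a$ for $0\le n<M$, with $\lambda_a\ge0$. Then
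$$\Pr(J\in\{1,M\}\mid I=i)=2\sum_{n\ge M}b_n+\sum_{a=1}^M\lambda_a\big[(a-i+1)_++(a-M+i)_+\big].$$
The bracket is at most $a+1$ and sums over $i$ to $a(a+1)$. The fraction of this sum belonging to $A$ is thus at most $\min(1,k/a)$.

This bound is nonincreasing in $a$. Its average with weights $\lambda_aa(a+1)$ is therefore at most its average with weights $\lambda_aa$, which is $t_1$. The fraction of the constant term belonging to $A$ is $k/M\le t_1$. Hence
$$\Pr(I\in A\mid J\in\{1,M\})\le t_1.$$

It follows that at most one decision contributes to the left side of (9). By reflection we may take it to be $J=1$. Since $P(1|i)$ decreases in $i$, its contribution is largest for $A=[k]$. $\blacksquare$

**Theorem 5.** *Let $d=1$. Under soft MMSE decoding, a universal IA exists at every SNR if and only if $\mathcal S$ is a hierarchical PAM. In that case the left-to-right ordering is universal at every SNR. For equally spaced PAM, this ordering is also universal at every SNR under hard MMSE decoding.*

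*Proof.* Necessity is Lemma 3(a). For sufficiency, subtract a constant and write $f=\sum_{k=1}^{M-1}a_k1_{A_k}$, where $a_k\ge0$ and the sets $A_k$ are nested with $|A_k|=k$. The MSD is
$$\mathbb Ef_I^2-\sum_{k,l}a_ka_l\,\mathbb E[U_{A_k}U_{A_l}].$$

Let $U^\downarrow$ denote the decreasing quantile function of $U$. Since $\int_0^xU^\downarrow=\min_t\{xt+\mathbb E(U-t)_+\}$, Lemma 8 gives $\int_0^xU_{A_k}^\downarrow\le\int_0^xU_{[k]}^\downarrow$ for all $x$. The same comparison then holds against any nonnegative nonincreasing weight. Using the Hardy–Littlewood inequality first, we get
$$\mathbb E[U_{A_k}U_{A_l}]\le\int_0^1U_{A_k}^\downarrow U_{A_l}^\downarrow\le\int_0^1U_{[k]}^\downarrow U_{[l]}^\downarrow=\mathbb E[U_{[k]}U_{[l]}].$$
The equality holds because all $U_{[k]}$ are nonincreasing functions of the observation. $\blacksquare$

## VI. Numerical Examples

The following values are exact. Two-valued codebooks are understood as limits of codebooks with distinct levels.

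*Rectangles.* For a rectangle, the weights are constant on each of the three perfect matchings. For $q_1\le q_2\le q_3\le q_4$,
$$q_1q_2+q_3q_4\ge q_1q_3+q_2q_4\ge q_1q_4+q_2q_3.$$
Assigning these pairings to the matchings in decreasing order of weight is therefore universal, for each decoder and SNR. Thus the condition $M\ge5$ in Theorem 2 is sharp, and the hypotheses on $\mathcal S$ in Theorem 3 cannot be dropped.

*16-QAM under ML decoding.* Take $\mathcal S=\{\pm1,\pm3\}^2$ and let $\gamma\to0$. By (5), a set of seven symbols containing $c$ corners has $\mathcal E(1_A)=7+c/2$. Every ordering has a corner among its first seven or its last seven symbols. So for some codebook, its limiting MSD is at least $15/14$ times the optimum.

*16-QAM under MMSE decoding.* By (7), the variance reduction for $f=1_A$ is asymptotically proportional to $\gamma|\sum_{i\in A}s_i|^2$. For $|A|=4$, the squared norm is $144$ on a side of the square and at most $136$ otherwise. For $|A|=3$, it is $98$ on a corner and its two neighbors, but at most $90$ within a side. Hence every ordering attains at most $17/18$ of the optimal reduction for some codebook. This is a low-SNR loss of more than $0.24$ dB.

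## VII. Conclusion

For $M\ge5$, the ML theorem of Yao and Mow extends to no other planar constellation. Their MMSE theorem does extend to equally spaced PAM, simplex and biorthogonal sets. Under soft decoding, hierarchical PAM and the three families of zigzag type exhaust the isotropic constellations with a universal IA at every SNR.

We have not classified ML decoding in dimension three or more, soft decoding without isotropy, or hard MMSE decoding for reducible constellations and unequally spaced PAM. We also do not know whether the isolated SNRs allowed by Theorem 4 ever occur.

## Appendix: Proof of Theorem 1

*Step 1: Sorting produces reflections.* The map $u\mapsto f_u=(\langle u,x_i\rangle)_i$ is an isometry from $\mathbb R^r$ onto $V$. The vector $f_u^\star$ has the same sum and norm as $f_u$, and no larger energy. Hence $f_u^\star\in V$.

The hyperplanes $(x-x')^\perp$, for distinct $x,x'\in X$, divide $\mathbb R^r$ into open chambers. On a chamber $C$, sorting is a fixed permutation of coordinates. This permutation maps an open subset of $V$ into $V$, so it preserves $V$. It induces an orthogonal map $O_C$ that permutes the $x_i$ and satisfies $f_u^\star=f_{O_Cu}$ on the closure of $C$. In particular, $O_C$ maps $C$ onto the unique chamber on which $f_u$ is sorted. This proves the last assertion of the theorem.

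Given distinct $x,x'$, choose chambers $C,C'$ sharing a facet in $(x-x')^\perp$. The map $O_{C'}^{-1}O_C$ fixes this facet pointwise and sends $C$ to $C'$. It is therefore the reflection in $(x-x')^\perp$. We conclude that
$$\text{the reflection in }(x-x')^\perp\text{ preserves }X\text{ for all distinct }x,x'\in X. \tag{11}$$

*Step 2: Plane sections.* A *section* is the intersection of $X$ with the affine plane through three noncollinear points of $X$. Let $o$ be the point of that plane nearest to the origin. By (11), each direction determined by the section is normal to one of its mirrors through $o$. These reflections generate a dihedral group with $n\ge3$ mirrors.

Ungar's theorem [12] states that $N$ noncollinear points in a plane determine at least $2\lfloor N/2\rfloor$ directions. A section with $N$ points thus has $2\lfloor N/2\rfloor\le n$. Every orbit other than $\{o\}$ is a regular $n$-gon or has $2n$ points. So the section is a regular $n$-gon centered at $o$, possibly with $o$ added if $n$ is even. This settles $r=2$. Assume from now on that $r\ge3$.

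If the center $z$ of a section belongs to $X$, it lies between two other points of $X$. It is then the center of every section containing their line. Thus $\langle z,x_i-z\rangle=0$ for all $i$, and summing over $i$ gives $z=0$. Conversely, if a section contains the origin, the origin is its center.

Hence the vertices of each section are exactly its points in $X_0=X\setminus\{0\}$. Any two points of $X_0$ lie in a section, so they have equal norms and are exchanged by the reflection in (11). Also, if $0\in X$, then $X=-X$.

*Step 3: Sections have at most four vertices.* Suppose that a section is an $n$-gon $\mathcal P$ with $n\ge5$. Take $z\in X$ outside its plane, and let $\Lambda$ be the affine three-space they span. The reflections (11) for pairs in $X\cap\Lambda$ generate a finite group acting on $\Lambda$. It fixes the point $o'$ of $\Lambda$ nearest to the origin.

This group contains a rotation of order $n$ about the axis of $\mathcal P$. For some vertex $x$, the vector $z-x$ is neither parallel nor perpendicular to that axis. Reflecting gives a second axis of order $n$.

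The finite rotation groups of three-space are cyclic, dihedral, tetrahedral, octahedral or icosahedral. Only the last has two axes of order at least five. So $n=5$, and the group is the full icosahedral group, which contains the inversion in $o'$. In particular, no section has more than five vertices.

Any two vertices of $\mathcal P$ and their images under this inversion form a parallelogram in $X_0$. The section containing it must be a square. The five vectors $x-o'$, for vertices $x$ of $\mathcal P$, are therefore nonzero and pairwise orthogonal. This is impossible in dimension three.

*Step 4: Identification of $X$.* Every triangle in $X_0$ is now equilateral or right isosceles. Let $\lambda$ be the minimum distance in $X_0$. By transitivity, each point has a neighbor at distance $\lambda$. Hence all distances in $X_0$ are $\lambda$ or $\sqrt2\lambda$. If only $\lambda$ occurs, $X_0$ is a regular simplex. It is not centrally symmetric, so $0\notin X$.

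Otherwise there is a square $x,c,a,e$ with diagonal $|x-a|=\sqrt2\lambda$. Every further point $b\in X_0$ satisfies
$$|b-x|^2+|b-a|^2=|b-c|^2+|b-e|^2.$$
If $b$ were at distance $\sqrt2\lambda$ from $x$ or $a$, the triangle $bxa$ would be equilateral. The identity would give $|b-c|=\sqrt2\lambda$. Then $bxc$ would have sides $\sqrt2\lambda,\sqrt2\lambda,\lambda$, which is excluded.

So every point of $X_0\setminus\{x,a\}$ is at distance $\lambda$ from both $x$ and $a$, and $X_0$ lies on the sphere with diameter $xa$. The set $X_0$ affinely spans $\mathbb R^r$, because the $x_i$ span it and sum to zero. This sphere is therefore the one centered at the origin. Thus $a=-x$, and all other points are orthogonal to $x$. By transitivity, $X_0$ is a regular cross-polytope. $\blacksquare$

## References

[1] Y. Yao and W. H. Mow, "Optimal index assignment for scalar quantizers and M-PSK via a discrete convolution-rearrangement inequality," arXiv:2010.10300.

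[2] S. W. McLaughlin, D. L. Neuhoff and J. J. Ashley, "Optimal binary index assignments for a class of equiprobable scalar and vector quantizers," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[3] P. Knagenhjelm and E. Agrell, "The Hadamard transform—a tool for index assignment," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[4] G. Ben-David and D. Malah, "Bounds on the performance of vector-quantizers under channel errors," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[5] A. R. Pruss, "Discrete convolution-rearrangement inequalities and the Faber–Krahn inequality on regular trees," *Duke Math. J.*, vol. 91, 1998.

[6] A. R. Pruss, "From the Pólya–Szegő symmetrization inequality for Dirichlet integrals to comparison theorems for p.d.e.'s on manifolds," arXiv:math/9810164.

[7] H. Hajaiej, F. Han and B. Hua, "Discrete Schwarz rearrangement on lattice graphs," arXiv:2209.01003.

[8] S. Steinerberger, "Discrete rearrangements and the Pólya–Szegő inequality on graphs," arXiv:2209.06765.

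[9] S. Gueron and O. Lang, "A spatial problem solved with stereographic projection." (The planar case is Problem 1 of the 1999 International Mathematical Olympiad.)

[10] G. Maxwell, letter to M. T. Barlow, Aug. 1997, personal.math.ubc.ca/~barlow/preprints/maxwell.pdf.

[11] J. Cohen, E. Rosenfeld and J. Z. Kolter, "Certified adversarial robustness via randomized smoothing," in *Proc. ICML*, 2019.

[12] P. Ungar, "2N noncollinear points determine at least 2N directions," *J. Combin. Theory Ser. A*, vol. 33, 1982.
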